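# Identifiability of Hidden Delay Networks from a Single Observed Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

Most dynamical systems are only partly measured, and causal discovery must then decide how many hidden variables there are and how they are connected. Existing guarantees for recovering this structure restrict the hidden graph or require many observed variables. We show that these restrictions disappear when the interactions have generic real-valued delays. For linear stochastic delay networks with non-Gaussian noise, we give an exact characterization: the network is identifiable if and only if every hidden node has at least two children. Feedback is unrestricted, the number of nodes and the delays are unknown, and one observed variable suffices. The same condition identifies the graph of a nonlinear network with monotone couplings and shot noise. When every node depends on its own lagged value, every graph is identifiable from covariances alone, which covers Gaussian noise. For such Gaussian networks of bounded depth, we give an algorithm with polynomial sample size and running time.

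## 1 Introduction

An electrode records a few of the neural populations that drive it, and a reporter gene shows one component of a regulatory circuit. The unmeasured variables may outnumber the measured ones and form feedback loops of their own. A basic question in causal discovery is which of these hidden structures are determined by the distribution of the measurements.

For vector autoregressions and linear diffusions, there is an algebraic obstruction. With isotropic Gaussian noise on the hidden coordinates, rotating these coordinates changes the graph and preserves the observed law. Non-Gaussian noise removes some of the ambiguity, but available recovery guarantees still constrain the number or the arrangement of the hidden variables.

These models give all interactions the same lag, or lags on a common grid. Physical transmission times have no reason to be commensurate. When they are not, a fluctuation that reaches a sensor along two routes leaves an echo, and the lag of this echo determines which edges distinguish the routes. We show that the echoes determine the network.

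**Main contributions:**

- We characterize the identifiable linear networks under non-Gaussian noise, with any number of hidden nodes and arbitrary cycles (Theorem 1).
- We identify every network with lagged self-dependence from second moments (Theorem 2). Neither result assumes faithfulness or generic weights.
- We extend the recovery of the graph and delays to nonlinear networks with shot noise (Theorem 3).
- We prove a finite-sample guarantee from one discretely sampled trajectory (Theorem 4).

## 2 Related work

For time series with hidden components, Jalali and Sanghavi (2012) recover the graph among the observed variables when the hidden ones are few. Geiger et al. (2015) identify parts of a non-Gaussian autoregression with no more hidden than observed coordinates. Salehkaleybar et al. (2018) recover the lengths of latent paths through an acyclic hidden subnetwork, and reconstruct this subnetwork under a tree assumption. Sepehr and Materassi (2020) also treat trees.

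For static linear non-Gaussian models, the requirement of two children per hidden variable appears in the canonical models of Hoyer et al. (2008). Adams et al. (2021) give necessary and sufficient conditions in the acyclic case. Their conditions forbid a node to have more children than there are observed variables. Dai et al. (2026) allow cycles and characterize the resulting equivalence classes. Our proof of Theorem 1 follows the plan of Adams et al., which is to recover the response to each noise source and then relate these responses to one another.

Singularities of correlation functions have been used to estimate delays and path lengths between measured nodes (Zhang et al., 2019; Wang et al., 2022). The propagation of derivative jumps through delay equations is classical (Willé and Baker, 1992), as is the expansion of covariances over treks (Wright, 1934). The idea of decoding a graph from rationally independent lengths comes from inverse spectral theory (Gutkin and Smilansky, 2001; Kurasov and Nowaczyk, 2005). There the graph is undirected, the vertex conditions are prescribed, and the data are the spectrum of the whole graph. Here the edges are directed, their weights are unknown, and the data may come from one passive sensor.

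## 3 Method

Let $G=(V,E)$ be a finite directed graph, with loops allowed and without parallel edges. Each edge $e=uv$, directed from $u$ to $v$, has a weight $a_e\ne0$ and a delay $\tau_e>0$. Each node has a decay rate $d_v>0$. We consider

$$
dX_v(t)=\Big(-d_vX_v(t)+\sum_{uv\in E}a_{uv}X_u(t-\tau_{uv})\Big)dt+dL_v(t).\tag{1}
$$

Only the coordinates in a nonempty set $O\subseteq V$ are observed, and the others are hidden. Networks that we compare share the set $O$, but may have different numbers of hidden nodes. A node with a loop counts as one of its own children.

We first state the assumptions and the unavoidable symmetries. We then give the population results, followed by the finite-sample guarantee. All proofs are in Appendix A.

### 3.1 Assumptions and symmetries

**Assumption 1 (Data-generating process).**

- (i) **Visibility:** Every node has a directed path to $O$.
- (ii) **Noise:** The $L_v$ are independent centered Lévy processes, with variances $\sigma_v^2\in(0,\infty)$ per unit time.
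- (iii) **Stability:** The fundamental solution of (1) decays exponentially, and $X$ is the stationary solution.

Nodes that violate (i) have no effect on the observations. Let $g_s:\mathbb R\to\mathbb R^O$ be the observed response of the noiseless system at rest to a unit jump of node $s$ at time zero. Then

$$
X_O(t)=\sum_{s\in V}\int g_s(t-u)\,dL_s(u).\tag{2}
$$

**Assumption 2 (Incommensurate delays).** The numbers $(\tau_e)_{e\in E}$ are linearly independent over $\mathbb Q$.

This holds for Lebesgue-almost every choice of delays.

The names, units and clocks of the hidden variables cannot be observed. Replacing $X_v(t)$ by $\gamma_vX_v(t+\theta_v)$, where $\gamma_v\neq0$ and $(\gamma_v,\theta_v)=(1,0)$ on $O$, gives the parameters

$$
\tau'_{uv}=\tau_{uv}+\theta_u-\theta_v,\qquad a'_{uv}=a_{uv}\gamma_v/\gamma_u,\qquad d'_v=d_v.\tag{3}
$$

We call two networks *equivalent* if, after relabeling the hidden nodes, they have the same graph and are related by (3).

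### 3.2 Identifiability under non-Gaussian noise

**Theorem 1 (Exact characterization).** *Consider the networks that satisfy Assumptions 1 and 2 and in which no $L_v$ is Gaussian. Within this class, the law of $X_O$ determines a network up to equivalence if and only if each of its hidden nodes has at least two children.*

The condition is imposed only on the true network. It does not involve the number of observed nodes.

### 3.3 Identifiability from second moments

Gaussian noise does not allow us to separate the responses $g_s$ in the same way. Second moments nevertheless suffice when each variable has a lagged effect on itself.

**Theorem 2 (Identifiability from covariances).** *Let two networks satisfy Assumptions 1 and 2 and have a loop at every node. If their observed covariance functions agree, then they are equivalent, and their noise levels satisfy $\sigma_v'=|\gamma_v|\sigma_v$.*

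Both theorems compare networks with incommensurate delays. Some restriction on the competitor is necessary, because a hidden source can be split into two copies with identical delays. A sparsity criterion can take the place of this restriction.

**Proposition 1 (Sparsest explanation).** *Let the true network satisfy Assumptions 1 and 2. Any network that satisfies Assumption 1 and has the same observed covariance obeys*

$$|E'|-|V'|\ge |E|-|V|.$$

*If equality holds, a change of its hidden clocks makes it satisfy Assumption 2.*

Consequently, the uniqueness statements of Theorems 1 and 2 extend to competitors with arbitrary delays, provided that we select one that minimizes $|E'|-|V'|$.

### 3.4 Nonlinear dynamics

For $t\ge0$, consider

$$
dX_v(t)=f_v\big(X_v(t),(X_u(t-\tau_{uv}))_{uv\in E}\big)\,dt+dL_v(t).\tag{4}
$$

Here each $f_v$ is smooth and globally Lipschitz, and its derivative $\partial_ef_v$ in each delayed argument never vanishes. Sigmoid networks are an example. The initial history is smooth, and the $L_v$ are independent nonzero compound Poisson processes. No stability is required.

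**Theorem 3 (Nonlinear identifiability).** *Let two networks of the form (4) satisfy Assumptions 1(i) and 2, and let every hidden node of the first have at least two children. Then either their graphs and delays agree up to relabeling and hidden clock changes, or the two laws of $(X_O(t))_{t\ge0}$ are mutually singular.*

### 3.5 Finite-sample identifiability

The *height* $h(v)$ is the number of edges in a shortest path from $v$ to $O$.

**Assumption 3 (Quantitative model class).** The noise is Brownian and every node has a loop. There are known integers $N,H$ and numbers $B\ge2$, $\Delta\in(0,1)$ such that, with $K=4H+3$:

- (i) **Size and depth:** $|V|\le N$, and $h(v)\le H$ for all $v$.
- (ii) **Scale:** $|a_e|,\sigma_v\in[1/B,B]$ and $d_v,\tau_e\le B$. Each observed coordinate has spectral density at most $B$.
- (iii) **Separation:** $|\langle n,\tau\rangle|\ge\Delta$ for every nonzero $n\in\mathbb Z^E$ with $\|n\|_1\le2K^2$.

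If the delays are independent with densities bounded by $B$, a union bound shows that (iii) fails with probability at most $2B\Delta(2N^2+1)^{2K^2}$. For fixed depth, an inverse polynomial separation is therefore typical.

**Theorem 4 (Finite-sample recovery).** *Under Assumptions 1–3, there is an algorithm that uses equally spaced samples of one trajectory of $X_O$ and has the following guarantee. With probability at least $1-\delta$, it returns the graph up to relabeling, and the delays within $\Delta$ up to hidden clock changes. The observation time, sample size and running time are at most*

$$\big(NB/(\Delta\delta)\big)^{C_H},$$

*where $C_H$ depends only on $H$.*

## 4 Discussion

With generic delays, the identifiability of a hidden network does not depend on the number of sensors. Their placement does matter statistically. Deep nodes leave faint echoes, and the exponent in Theorem 4 grows with the depth. We have not optimized this exponent, and the estimator needs high-frequency data.

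Two cases remain open. We do not know whether two children per hidden node suffice under Gaussian noise when loops are absent. Our nonlinear result uses isolated jumps and does not cover Brownian forcing.

## References

- Adams, Hansen and Zhang (2021). Identification of partially observed linear causal models: Graphical conditions for the non-Gaussian and heterogeneous cases. *NeurIPS*.
- Dai, Albrecht, Spirtes and Zhang (2026). Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: Characterization and learning. *ICLR*.
- Geiger, Zhang, Schölkopf, Gong and Janzing (2015). Causal inference by identification of vector autoregressive processes with hidden components. *ICML*.
- Gutkin and Smilansky (2001). Can one hear the shape of a graph? *J. Phys. A*.
- Hoyer, Shimizu, Kerminen and Palviainen (2008). Estimation of causal effects using linear non-Gaussian causal models with hidden variables. *Int. J. Approx. Reasoning*.
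- Jalali and Sanghavi (2012). Learning the dependence graph of time series with latent factors. *ICML*.
- Kurasov and Nowaczyk (2005). Inverse spectral problem for quantum graphs. *J. Phys. A*.
- Rajput and Rosiński (1989). Spectral representations of infinitely divisible processes. *Probab. Theory Relat. Fields*.
- Salehkaleybar, Etesami, Kiyavash and Zhang (2018). Learning vector autoregressive models with latent processes. *AAAI*.
- Sepehr and Materassi (2020). Blind learning of tree network topologies in the presence of hidden nodes. *IEEE Trans. Autom. Control*.
- Wang, Mi, Zhang, Chen, Hu and Li (2022). Reconstructing distant interactions of multiple paths between perceptible nodes in dark networks. *Phys. Rev. E*.
- Willé and Baker (1992). The tracking of derivative discontinuities in systems of delay-differential equations. *Appl. Numer. Math.*
- Wright (1934). The method of path coefficients. *Ann. Math. Statist.*
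- Zhang, Chen, Mi and Hu (2019). Reconstruction of dynamic networks with time-delayed interactions in the presence of fast-varying noises. *Phys. Rev. E*.

## Appendix A: Proofs

Lemmas 1 and 2 show that the responses to single jumps determine the graph. They yield Theorems 1 and 3. Lemmas 3 and 4 do the same for covariances, and yield the remaining results.

### A.1 Notation

Walks are directed, may repeat edges, and may have length zero. For a walk $p$, let $n(p)\in\mathbb Z^E$ count its edges. Write $|p|$ for its length, $\tau(p)=\langle n(p),\tau\rangle$ for its delay, and $a^p$ for the product of its weights. A *geodesic* from $v$ is a walk of length $h(v)$ from $v$ to $O$.

Define the linear boundary map by $\partial\mathbf 1_{uv}=\mathbf 1_v-\mathbf 1_u$, and let $\Gamma=\sum_e\mathbb Z\tau_e$. Under Assumption 2, each element of $\Gamma$ equals $\langle n,\tau\rangle$ for exactly one $n\in\mathbb Z^E$.

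The *pattern* of a node $s$ is

$$
\Pi_s=\{(j,\tau(p),|p|):\ j\in O,\ p\text{ a walk from }s\text{ to }j\}.
$$

We write $\Pi_s+(\theta,k)$ for the set obtained by adding $\theta$ to every delay and $k$ to every length. The smallest length in $\Pi_s$ is $h(s)$.

### A.2 Responses to jumps determine the graph

For a piecewise smooth path, let $\operatorname{ord}_v(t)$ be the least $k\geq 0$ such that the $k$-th derivative of $X_v$ jumps at $t$. It is infinite if there is no such $k$.

**Lemma 1 (Propagation of a jump).** *Let Assumption 2 hold. Drive (4) by a locally finite sequence of nonzero jumps, at nodes $s_b$ and times $t_b>0$. Suppose that these times lie outside $\Gamma$ and are distinct modulo $\Gamma$. For $t\notin\Gamma$, we have $\operatorname{ord}_v(t)=|p|$ if $t=t_b+\tau(p)$ for a walk $p$ from $s_b$ to $v$. Otherwise $\operatorname{ord}_v(t)=\infty$.*

*For the linear equation (1), the jump of that derivative equals the size of the driving jump, times $a^p$, times the number of walks from $s_b$ to $v$ with counts $n(p)$.*

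*Proof.* On successive intervals of length $\min_e\tau_e$, the delayed arguments are already known. Solving the resulting ordinary differential equations shows that $X$ is piecewise smooth.

We use induction over these intervals. We add the claim that the first derivative jump has the sign of the driving jump times $\prod_e\varepsilon_e^{n_e(p)}$, where $\varepsilon_{uv}$ is the sign of $\partial_{uv}f_v$.

The claim is immediate if $v$ receives a driving jump at $t$. Otherwise, put $k=\min_{uv\in E}\operatorname{ord}_u(t-\tau_{uv})$. Differentiating the equation gives $\operatorname{ord}_v(t)\ge k+1$. If $1\le k<\infty$, it also gives

$$
[X_v^{(k+1)}](t)=\sum_{uv\in E}\partial_{uv}f_v\cdot[X_u^{(k)}](t-\tau_{uv}),\tag{5}
$$

where brackets denote jumps.

The coset $t+\Gamma$ contains at most one $t_b$. By induction, the inputs of finite order correspond exactly to the last edges of the walks from $s_b$ to $v$ with delay $t-t_b$. If there is no such walk, then $k=\infty$. Otherwise all these walks have the same edge counts. Hence $k=|p|-1$, and the nonzero terms of (5) all have the claimed sign.

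If $k=0$, only one input jumps, because the delays are distinct. The mean value theorem then replaces (5). The formula for the linear case follows from the same recursion. ∎

**Lemma 2 (Reconstruction from patterns).** *Let two networks satisfy Assumptions 1(i) and 2, and let every hidden node of the first have at least two children. Suppose that they have the same set of patterns up to time translation. Then matching patterns defines a graph isomorphism that fixes $O$. Under this isomorphism, $\Pi'_v=\Pi_v+(\theta_v,0)$ with $\theta=0$ on $O$, and the delays satisfy (3).*

*Proof.* In Steps 1 and 2 we work in the first network.

*Step 1: Inclusions have nonnegative edge counts.* Suppose that $\Pi_v+(\theta,k)\subseteq\Pi_u$. Then $\theta=\langle n,\tau\rangle$ for a unique $n\in\mathbb Z^E$. For every walk $p$ from $v$ to $O$, there is a walk $\bar p$ from $u$ to the same endpoint with

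$$n(\bar p)=n+n(p).$$

In particular, $\sum_en_e=k$ and $\partial n=\mathbf 1_v-\mathbf 1_u$.

We claim that $n\ge0$. If $v\in O$, take $p$ of length zero. If $v$ is hidden, suppose that $n_e<0$. Then every walk from $v$ to $O$ uses $e$.

Fix a geodesic from $v$, and let $f$ be an outgoing edge of $v$ that is not on it. Then $n_f\ge0$, so $f\ne e$. Let $p$ consist of $f$ followed by a geodesic from its head. This walk uses $e$ at most once, so $\bar p$ contains $f$ and does not contain $e$. The part of $\bar p$ that starts with $f$ is a walk from $v$ to $O$ avoiding $e$, a contradiction.

*Step 2: Nodes and edges.* If $k=0$, Step 1 gives $n=0$ and $u=v$. Distinct nodes thus have distinct patterns, even up to translation.

If $k=1$ and $u\ne v$, it gives $n=\mathbf 1_{uv}$. Conversely, an edge can be prepended to any walk from its head. Hence, for $u\neq v$,

$$
\Pi_v+(\theta,1)\subseteq\Pi_u\iff uv\in E\text{ and }\theta=\tau_{uv}.\tag{6}
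$$

If $k=1$ and $u=v$, then $n$ is a loop at some node $w$. Every walk from $v$ to $O$ must visit $w$, so $w=v$ or $h(w)<h(v)$. Conversely, a loop at $w$ gives $\Pi_w+(\tau_{ww},1)\subseteq\Pi_w$. The loop delays are therefore the numbers $\theta$ for which such a self-inclusion holds. Each loop sits at the node of least height that has this self-inclusion.

*Step 3: The second network also branches.* Suppose that one of its hidden nodes has a single child. Its pattern is then that of the child, shifted by some $(\theta',1)$. Hence $\Pi_u=\Pi_v+(\theta,1)$ for some nodes $u,v$ of the first network.

Since $h(u)=h(v)+1$, the node $u$ is hidden and differs from $v$. By (6), $e=uv$ is an edge. Every walk from $u$ to $O$ has the counts of a walk from $v$ plus $\mathbf 1_e$, and so uses $e$.

Take another outgoing edge $f$ of $u$ and follow it by a geodesic. The corresponding walk from $v$ contains $f$ but not $e$. Its final part leads from $u$ to $O$ without using $e$, a contradiction.

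*Step 4: Conclusion.* Step 2 now applies to both networks and gives the isomorphism. An observed node $j$ is recognized by the element $(j,0,0)$ of its pattern, which also forces $\theta_j=0$. Equation (6) and the rule for loops give the relation between the delays. ∎

### A.3 Proofs of Theorems 1 and 3

*Proof of Theorem 1.*

*Step 1: The law determines the responses.* Let $\nu_s\ne0$ be the Lévy measure of $L_s$. We use the standard formula for Lévy integrals (Rajput and Rosiński, 1989). For a finite set $F\subset\mathbb Q$, the vector $(X_O(t))_{t\in F}$ given by (2) is infinitely divisible. Its Lévy measure is the sum over $s$ of the images of $\nu_s(dx)\,du$ under

$$(x,u)\mapsto(xg_s(t-u))_{t\in F},$$

with the origin removed.

These measures are determined by the observed law. They in turn determine the analogous measure $\mu$ on $(\mathbb R^O)^{\mathbb Q}\setminus\{0\}$. Indeed, on each set where a fixed coordinate exceeds $\epsilon>0$ in modulus, $\mu$ is finite and is determined by cylinder sets.

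The responses are right-continuous, so their translates are determined by their values on $\mathbb Q$. Apply Lemma 1 with zero history and one jump. Since the time of that jump can be varied, the singularities of $g_s$, with their orders, are exactly $\Pi_s$. In particular, $g_s\ne0$.

The measure $\mu$ is carried by the orbits $\{xg_s(\cdot-u):x\ne0,\ u\in\mathbb R\}$, and it gives each orbit positive mass. These sets are analytic, hence universally measurable. Two orbits, from the same or different networks, are equal or disjoint. Two networks with the same observed law therefore have the same set of responses up to scale and translation.

*Step 2: Sufficiency.* Lemma 2 identifies the graphs and delays, and we have $g_s'=g_s(\cdot-\theta_s)/\gamma_s$. For $s\in O$, the unit jump at zero forces $\gamma_s=1$. After applying (3), we may assume that the two networks have the same graph, delays and responses.

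The last part of Lemma 1 gives $a^p=(a')^p$ for every walk ending in $O$. Comparing a walk from $v$ with its extension by $uv$ gives $a_{uv}=a'_{uv}$.

Let $A(\omega)$ be the matrix with entries $A_{vu}=a_{uv}e^{-i\omega\tau_{uv}}$. The Fourier transform $\hat g_u$ is the restriction to $O$ of column $u$ of $(i\omega I+\operatorname{diag}(d)-A(\omega))^{-1}$. Thus

$$
(i\omega+d_u)\hat g_u=\mathbf 1_u|_O+\sum_{uv\in E}a_{uv}e^{-i\omega\tau_{uv}}\hat g_v.\tag{7}
$$

Since $\hat g_u\not\equiv0$, this gives $d_u=d_u'$.

*Step 3: Necessity.* Let a hidden node $v$ have a single child $w$. By visibility, $w\ne v$. Add a parentless hidden node $\tilde v$ with decay rate $d_v$ and one edge to $w$. Give this edge the weight $a_{vw}$ and a delay rationally independent of all the others.

The new network is stable, and the old responses are unchanged. By (7), $g_{\tilde v}$ is a translate of $g_v$. Drive $v$ and $\tilde v$ by independent Lévy processes, each with half the characteristic exponent of $L_v$. By (2), the observed law is unchanged. The new network belongs to the class and has one more node. ∎

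*Proof of Theorem 3.* Let $\Gamma^*$ be the countable group generated by the delays of both networks. In either network, almost surely, every node receives a jump, and the jump times lie outside $\Gamma^*$ and are distinct modulo $\Gamma^*$.

Group the observed singularities by cosets of $\Gamma^*$, and discard the coset $\Gamma^*$ itself. By Lemma 1, each nonempty group is a translated pattern, and every pattern occurs.

If the two laws are not mutually singular, some observed path has this property for both networks. Their sets of patterns then agree up to translation, and Lemma 2 applies. ∎

### A.4 Echoes in the covariance

Let $S\subseteq O$ be nonempty. A *trek* into $S$ is an ordered pair $(p,q)$ of walks that start at a common node, its *top*, and end in $S$. Its *order* is $|p|+|q|$, its *flow* is $n(p)-n(q)$, and its *lag* is $\tau(p)-\tau(q)$. Under Assumption 2, the lag determines the flow, and hence also $|p|-|q|$.

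Let $r_S(x)$ be the least order of a trek into $S$ with lag $x$, or infinity if there is none. Treks attaining this order are *minimal*. Put

$$b_S(x)=\sum_{\text{minimal treks of lag }x}\sigma_{\rm top}^2\,a^pa^q.$$

Let $\rho_S$ be the spectral density of $Z_S=\sum_{j\in S}X_j$, normalized so that its covariance function is $(2\pi)^{-1}\int \rho_S(\omega)e^{i\omega t}d\omega$. We omit the subscript when $S=O$.

**Lemma 3 (Echoes do not cancel).** *Under Assumption 1, for every $K$ there is a unique expansion with finitely many terms,*

$$
\omega^2\rho_S(\omega)=\sum_{k=0}^K\omega^{-k}\sum_xc_S(k,x)e^{-i\omega x}+O(|\omega|^{-K-1}),\qquad|\omega|\to\infty.\tag{8}
$$

*We have $c_S(k,x)=0$ for $k<r_S(x)$. Under Assumption 2, if $(p,q)$ is a minimal trek of lag $x$, then*

$$c_S(r_S(x),x)=i^{|q|-|p|}b_S(x),$$

*and all terms of $b_S(x)$ have the same sign. In particular, the observed covariance determines $r_S$.*

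*Proof.* For large $|\omega|$, the Neumann series gives

$$
\hat g_{s,j}(\omega)=\sum_{p:s\to j}a^pe^{-i\omega\tau(p)}\prod_{v\in p}(i\omega+d_v)^{-1},\tag{9}
$$

where the product runs over the $|p|+1$ visits of $p$. Substitute this into $\rho_S=\sum_s\sigma_s^2|\sum_{j\in S}\hat g_{s,j}|^2$.

A trek of order $k$ and lag $x$ contributes to $\omega^2\rho_S$ the factor $e^{-i\omega x}$ times a series in $1/\omega$. The leading term of this series is

$$\sigma_{\rm top}^2\,a^pa^q\,i^{|q|-|p|}\omega^{-k}.$$

There are at most $(k+1)|V|^{k+1}$ treks of order $k$, and $|i\omega+d_v|\ge|\omega|$. The treks of order above $K$ therefore contribute $O(|\omega|^{-K-1})$, which proves (8). Uniqueness follows by induction on $k$, because a trigonometric polynomial that tends to zero at infinity vanishes identically.

Under Assumption 2, all treks of lag $x$ have the same flow $n$. They share the value of $|q|-|p|$, and $\operatorname{sign}(a^pa^q)=\prod_e\operatorname{sign}(a_e)^{n_e}$ for each of them. ∎

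Suppose now that every node has a loop, and write $\tau_v=\tau_{vv}$. Let $T_v$ be the set of delays of geodesics from $v$. For $u\ne v$, define

$$\Lambda_{uv}=\{\tau_{uv}+t-t':t\in T_v,\ t'\in T_u\}$$

if $uv\in E$, and $\Lambda_{uv}=\varnothing$ otherwise.

**Lemma 4 (Reconstruction from echoes).** *Let Assumptions 1(i) and 2 hold, let every node have a loop, and let all heights be at most $H$. The values of $r$ and of the $r_{\{j\}}$, $j\in O$, that are at most $4H+3$ determine the graph and the sets $\Lambda_{uv}$. They also determine the delays up to hidden clock changes.*

*Proof.*

*Step 1: Nodes and heights.* For $k\geq1$, a trek of lag $k\tau_v$ uses the loop at $v$ at least $k$ times in $p$. Thus $|p|\ge k+h(v)$ and $|q|=|p|-k$. Using the same geodesic on both sides attains this bound, so

$$r(k\tau_v)=k+2h(v).\tag{10}$$

Take $k=2H+2$. We claim that a trek lag $x>0$ is a loop delay if and only if $r(kx)<2k$. One direction is (10).

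For the other, let $n$ be the flow of $x$. Since $r(kx)\ge k\|n\|_1$ and $x>0$, we have $n=\mathbf 1_e$ for some edge $e$. The boundary of a trek flow has entries in $\{-1,0,1\}$. Applied to $k\mathbf 1_e$, this forces $e$ to be a loop.

We can therefore name the nodes by their loop delays, and read their heights from (10). The loop delay of an observed node $j$ is the only positive $x$ with $r_{\{j\}}(x)=1$.

*Step 2: Loop-free lags.* Call a trek lag $x$ *loop-free* if its flow vanishes on all loops. If the flow is nonzero on the loop at $v$, deleting one traversal from a minimal trek shows that one of $r(x\pm\tau_v)$ is below $r(x)$. If it is zero there, every trek of lag $x\pm\tau_v$ contains a traversal whose deletion gives lag $x$. Both values then exceed $r(x)$. Hence $r$ determines which lags are loop-free.

*Step 3: Adjacency.* Fix $u\ne v$ with $h(u)\le h(v)$, and put $m=h(u)+h(v)+1$. Call a loop-free lag $x$ a *witness* if

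$$r(x+\tau_v-\tau_u)\le m+2.$$

By deleting or inserting the two loops, this holds exactly when some trek of lag $x$ and order at most $m$ visits $v$ in $p$ and $u$ in $q$.

Such a trek has $|p|\ge h(v)$, with equality only if its top is $v$. Likewise $|q|\ge h(u)$, with equality only if its top is $u$. Its order is therefore $m$, and it has one of two forms:

- **(A)** The top is $u$, the walk $q$ is a geodesic, and $p$ is the edge $uv$ followed by a geodesic.
- **(B)** The top is $v$, the walk $p$ is a geodesic, and $q$ is the edge $vu$ followed by a geodesic.

Conversely, every trek of either form gives a witness.

*Step 4: Orientation.* In form (B), we can insert the loop at $v$ into $q$, so $r(x-\tau_v)\le m+1$.

This inequality fails in form (A). There, $uv$ lies on no geodesic, because $h(u)\le h(v)$. The flow of $x$ on $uv$ is thus one. Suppose that a trek $(\bar p,\bar q)$ of lag $x$ and order at most $m$ visits $v$ in $\bar q$. Since the lag fixes the difference of lengths, $|\bar q|\le h(u)$ and $|\bar p|\le h(v)+1$.

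The first bound forces the top to be $v$. The walk $\bar p$ must then go from $v$ to $u$, traverse $uv$, and reach $O$. Its length is at least $h(v)+2$, a contradiction.

The form is therefore determined by $x$ and $r$. The witnesses of form (A) make up $\Lambda_{uv}$, and the negatives of those of form (B) make up $\Lambda_{vu}$. This identifies the edges.

*Step 5: Delays.* Write $\operatorname{mid}T=(\min T+\max T)/2$. For each edge $uv$ with $u\neq v$,

$$
\operatorname{mid}\Lambda_{uv}=\tau_{uv}+\operatorname{mid}T_v-\operatorname{mid}T_u.\tag{11}
$$

Since $T_j=\{0\}$ for $j\in O$, this determines the delays up to hidden clock changes. Every test above uses only orders at most $4H+3$. ∎

### A.5 Proofs of Theorem 2 and Proposition 1

*Proof of Theorem 2.* By Lemmas 3 and 4, we may relabel the nodes and change the clocks so that the two networks have the same graph and delays. They then have the same minimal treks and the same functions $b_S$.

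*Step 1: Loops, decay rates and observed noise.* The minimal treks in (10) consist of one geodesic used twice, with $k$ loops added to $p$. Hence $a_{vv}=b(2\tau_v)/b(\tau_v)$.

Put $k_0=2h(v)+1$. All treks of lag $\tau_v$ have odd order, so only minimal ones contribute to $c(k_0+1,\tau_v)$. By (9), each contributes $e^{-i\omega\tau_v}(i\omega+d_v)^{-1}$ times an even function of $\omega$. Thus

$$c(k_0+1,\tau_v)=i\,d_v\,c(k_0,\tau_v),$$

which determines $d_v$. For $j\in O$, we also have $\sigma_j^2=b_{\{j\}}(0)$.

*Step 2: The remaining weights.* Let $p_v^+$ and $p_v^-$ be the geodesics from $v$ of largest and smallest delay. They are unique by Assumption 2. Put $\alpha_v^\pm=\sigma_va^{p_v^\pm}$. Rescale each hidden node, in both networks, so that $\sigma_v=1$ and $\alpha_v^+>0$.

A minimal trek of lag $\tau_v+\tau(p_v^+)-\tau(p_v^-)$ consists of two geodesics from $v$ and one loop. By extremality it is unique. Its coefficient is $a_{vv}\alpha_v^+\alpha_v^-$, so the product $\alpha_v^+\alpha_v^-$ is determined.

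For an edge $uv$ with $u\ne v$, Steps 3 and 4 of Lemma 4 show in the same way that the lags

$$\max\Lambda_{uv}+\tau_v-\tau_u,\qquad\min\Lambda_{uv}+\tau_v-\tau_u$$

each have one minimal trek. After division by the known factor $a_{uu}a_{vv}\sigma_u/\sigma_v$, their coefficients are

$$a_{uv}\alpha_v^+\alpha_u^-,\qquad a_{uv}\alpha_v^-\alpha_u^+.$$

Their product determines $a_{uv}^2$. The first determines the sign of $a_{uv}$, since the signs of all the $\alpha^\pm$ are known. The two normalized networks thus have the same parameters. ∎

*Proof of Proposition 1.* In any network satisfying Assumption 1, choose the first edge of a geodesic at each hidden node. These edges form a forest directed towards $O$. Let $t_v$ be the delay from $v$ to $O$ in this forest, and set

$$y_{uv}=\tau_{uv}+t_v-t_u.$$

This vanishes on the forest edges. For each of the other $|E|-|V|+|O|$ edges, it is a trek lag. A trek of flow $n$ has lag $\langle n,y\rangle$. The rational span of the trek lags therefore has dimension at most $|E|-|V|+|O|$, with equality under Assumption 2.

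By Lemma 3, every trek lag of the true network appears in (8) for large $K$. It must then be a trek lag of the competitor. This proves the inequality.

If equality holds, the competitor's numbers $y'_e$ off its forest are rationally independent. Hidden clock changes preserve them, and move the forest delays through an open set. Choose a small change that keeps all delays positive and makes these two families jointly independent. Together they have $|E'|$ elements and the same rational span as the new delays. Assumption 2 follows. ∎

### A.6 Proof of Theorem 4

Below, $C$ denotes constants that depend only on $H$, and $P=(NB)^{C}$ for a sufficiently large such constant. We apply Steps 1–3 to $S=O$ and to each singleton in $O$.

*Step 1: A quantitative expansion.* The proof of Lemma 3 and Assumption 3 give

$$
\sum_{k\le K,\,x}|c_S(k,x)|\le P,\qquad |c_S(r_S(x),x)|\ge P^{-1}\quad\text{if }r_S(x)\le K.
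$$

The lower bound uses the absence of cancellation.

For $|\omega|\ge4NB$, summing the geometric tail of the trek expansion and expanding the remaining terms bounds the remainder in (8) by $P|\omega|^{-K-1}$. For smaller nonzero $|\omega|$, the same bound follows from $\rho_S\le N^2B$ and the bound on the coefficients, after enlarging $P$. Likewise, $\rho_S(\omega)\le P/(1+\omega^2)$.

*Step 2: Isolating the echoes.* Let $\chi(t)=t^{K+4}(1-t)^{K+4}\mathbf 1_{[0,1]}(t)$, and put $w(\omega)=\omega^{2K+2}|\hat\chi(\omega)|^2$. Then $w(\omega)=O(|\omega|^{-8})$ at infinity. With $\lambda=\lceil(CP/\Delta)^4\rceil$, define

$$Y(t)=\lambda^{3/2}\int\chi^{(K+2)}(\lambda(t-s))Z_S(s)\,ds.$$

Its spectral density is $\omega^2\rho_S(\omega)w(\omega/\lambda)/\lambda$. By Step 1, its covariance function satisfies

$$
\Big|F(t)-\sum_{k\le K}\lambda^{-k}\sum_xc_S(k,x)\,\eta_k(\lambda(t-x))\Big|\le CP\lambda^{-K-1},\tag{12}
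$$

where $\eta_k(t)=(2\pi)^{-1}\int\omega^{-k}w(\omega)e^{i\omega t}d\omega$. Each $\eta_k$ is a multiple of a derivative of the autocorrelation of $\chi$. It is nonzero, Lipschitz and supported in $[-1,1]$.

The lags with $r_S(x)\le K$ lie in $[-KB,KB]$ and are at least $\Delta$ apart. Consider a grid of spacing $\lambda^{-2}$ in $[-KB-1,KB+1]$. If the constant in $\lambda$ is large enough, (12) has two consequences:

- Farther than $1/\lambda$ from all these lags, $|F|\le\lambda^{-K-2/3}$.
- Within $1/\lambda$ of such a lag $x$, the maximum of $|F|$ on the grid lies between $\lambda^{-r_S(x)-1/3}$ and $\lambda^{-r_S(x)+1/3}$.

Suppose that $\widehat F$ estimates $F$ within $\lambda^{-K-1}$ on the grid. Keep the points where $|\widehat F|>\lambda^{-K-1/2}$, and group those that are within $\Delta/2$ of one another. There is exactly one group for each lag, and it locates that lag within $1/\lambda$. Rounding $-\log_\lambda\max|\widehat F|$, with the maximum taken over the group, gives its order exactly.

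*Step 3: Estimation.* Set $\widehat F(t)=T^{-1}\int_0^TY(s+t)Y(s)\,ds$. This is unbiased and uses an observation window of length at most $T+2KB+3$. The Gaussian fourth-moment formula, Cauchy–Schwarz and Plancherel's identity give

$$\operatorname{Var}\widehat F(t)\le\frac2T\int F(s)^2ds\le\frac{CP^2}{\lambda T}.$$

There are at most $CNB\lambda^2$ pairs of a set $S$ and a grid point. By Chebyshev's inequality, a value of $T$ polynomial in $P$, $\lambda$ and $1/\delta$ makes all errors at most $\lambda^{-K-1}/2$, with probability at least $1-\delta/2$.

To use discrete data, replace $Z_S$ by its piecewise constant interpolation at spacing $\zeta$. The spectral bound in Step 1 gives $\mathbb E|Z_S(t)-Z_S(s)|^2\le CP|t-s|$. The interpolation thus changes $Y(t)$ by at most $C\sqrt{P\lambda\zeta}$ in $L^2$. Since $\mathbb EY(t)^2\le CP$, it changes each $\widehat F(t)$ by at most $CP(\sqrt{\lambda\zeta}+\lambda\zeta)$ in $L^1$.

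By Markov's inequality, an inverse polynomial $\zeta$ makes all these changes at most $\lambda^{-K-1}/2$, with probability at least $1-\delta/2$. The resulting estimates are quadratic forms in the samples. Their coefficients are integrals of piecewise polynomials and can be computed in polynomial time.

*Step 4: Reconstruction.* Run the procedure of Lemma 4 on the estimated lists, declaring two lags equal when they differ by less than $\Delta/2$. Each comparison concerns a number $\langle n,\tau\rangle$ with $\|n\|_1\le2K^2$, which is known within $(K+1)/\lambda<\Delta/4$. By Assumption 3(iii), every equality and sign test is answered correctly.

The graph is therefore recovered exactly, and (11) is estimated within $1/\lambda<\Delta$. The lists have polynomial length, and so the whole procedure has the stated cost. ∎
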